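\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Pure-State Prediction and the Rule of Succession:
An Elementary Proof of Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of a theorem of Hayashi, Dasgupta, and Warsi on
predicting a further copy of a Haar-random pure state in dimension \(d\) from a
collective measurement on \(n\) copies. The theorem states that, under
relative-entropy loss, the highest-weight POVM followed by the prediction
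\((I+n\ket\psi\bra\psi)/(n+d)\) is optimal among all measurements and all
decision rules. We fix the announced state and work in its eigenbasis. By
orthogonality of monomials, the conditional loss at any outcome is an average
of classical cross entropies with Laplace's weights \((k_i+1)/(n+d)\). Each of
these is at least the entropy of \((n+1,1,\ldots,1)/(n+d)\), which is the
optimal risk. This bound requires no posterior state, no identity for symmetric
projectors, no majorization, and no matrix entropy inequality. Minimax
optimality, the equality conditions, and the optimal posterior overlap follow
from the same calculation.
\end{abstract}

\section{Introduction}

Suppose that \(n+1\) quantum systems share an unknown, uniformly distributed
pure state in dimension \(d\). An observer measures \(n\) of them and then
announces a density operator for the last. The penalty is the relative entropy
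of the true state with respect to the announced one. Two choices affect the
average penalty: the measurement, and the rule that turns its outcome into a
state.

The second choice has long been understood. Aitchison showed that the posterior
predictive distribution is optimal for classical Kullback--Leibler loss
\cite{Aitchison}, and Tanaka and Komaki proved the quantum counterpart for a
given measurement \cite{TanakaKomaki}. The oldest example of such a prediction
is Laplace's rule of succession. If a \(d\)-sided die with uniformly
distributed bias has shown face \(i\) exactly \(k_i\) times in \(n\) throws,
the rule gives that face probability \((k_i+1)/(n+d)\).

Hayashi, Dasgupta, and Warsi \cite{HDW} settled the choice of measurement. They
proved that the highest-weight POVM is optimal among all collective POVMs. Its
risk is the Shannon entropy \(H(q)\) of
\begin{equation}
    q:=\frac{(n+1,1,\ldots,1)}{n+d}\in\mathbb R^d .
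    \label{eq:q}
\end{equation}
Their proof first reduces the risk to the entropy of the posterior mean. It
then computes that mean for an arbitrary effect, through a coset decomposition
and a partial trace of the symmetric projector on \(n+1\) copies. Finally it
minimizes the entropy by majorization and Schur concavity. The entropy bound is
also the one-output-copy case of the theorem of Lieb and Solovej on
measure-and-prepare channels \cite[Cor.~4.6]{LiebSolovej}, whose proof uses
normal ordering and majorization.

The contribution of this paper is a proof by one scalar calculation. We leave
the announced state arbitrary, with eigenvalues \(s_1\ge\cdots\ge s_d\), and
use its eigenvectors as coordinate axes. The loss then depends only on the
moduli of the coordinates of the true state, so all interference terms in the
likelihood integrate to zero. Whatever the measurement, the conditional loss is
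therefore an average, over count vectors \(k\) of total \(n\), of the left side
of
\[
    \sum_i\frac{k_i+1}{n+d}\log\frac1{s_i}
    \ \ge\ \sum_i q_i\log\frac1{s_i}
    \ \ge\ H(q).
\]
The first inequality moves all \(n\) counts to the cheapest face, and the
second is Gibbs' inequality. This is the entire lower bound.

The ingredients have precedents. Bounding the averaged loss separately for each
decision is standard in quantum decision theory \cite{Holevo,YKL}. For
estimates that are pure states, M.~Hayashi proved optimality of the same POVM
by a covariant reduction and an average over phases \cite{Hayashi}.
A.~Hayashi, Hashimoto, and Horibe obtained the optimal fidelity by fixing the
guess and bounding each effect \cite{HHH}. Their partial-trace formula
\cite[Eq.~(8)]{HHH} is the adjoint of the one in \cite{HDW}, and either formula
would also yield Lemma~\ref{lem:effect} below. Closest to our calculation is
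their use of occupation numbers in the eigenbasis of a fixed observable to
estimate its expectation value \cite{HoribeHH}. Likewise, Laplace's rule is
known to arise when a Haar-random state is measured in a fixed basis
\cite{Shchesnovich}. Our observation is that choosing the basis from the
announced state, outcome by outcome, makes this classical calculation
sufficient for all collective measurements.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:tools} evaluates
the one integral that we need. Section~\ref{sec:global} proves the theorem and
its consequences. Section~\ref{sec:discussion} compares the two proofs.

\section{The Prediction Problem under Relative-Entropy Loss}
\label{sec:model}

\subsection{Procedures and their risks}

Let \(\mathcal H=\mathbb C^d\), \(d\ge2\), and \(n\ge1\). Let \(\nu\) be the
uniform probability measure on the unit sphere of \(\mathcal H\), and put
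\(\rho_\phi:=\ket\phi\bra\phi\). Logarithms are natural, and
\(0\cdot\infty=0\). The loss of a density operator \(\sigma\) is
\[
    D(\rho_\phi\Vert\sigma)=-\bra\phi\log\sigma\ket\phi
\]
if \(\phi\) lies in the support of \(\sigma\), and \(+\infty\) otherwise.

A procedure consists of a POVM \(M\) on \(\mathcal H^{\otimes n}\), with any
measurable outcome space, and a measurable map \(x\mapsto\sigma(x)\) into the
density operators on \(\mathcal H\). Its risk at \(\phi\) and its Bayes risk
are
\begin{align*}
    R_\phi(M,\sigma)&:=\int D(\rho_\phi\Vert\sigma(x))\,
        \Tr[\rho_\phi^{\otimes n}M(dx)],\\
    R(M,\sigma)&:=\int R_\phi(M,\sigma)\,\nu(d\phi).
\end{align*}

\subsection{Likelihood of an outcome}

For an operator \(E\ge0\) on \(\mathcal H^{\otimes n}\), write
\[
    g_E(\phi):=\Tr[\rho_\phi^{\otimes n}E],
    \qquad
    p_E:=\int g_E\,d\nu .
\]
General outcome spaces are handled as in \cite{HDW}. Every matrix entry of
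\(M\) is dominated by the finite measure \(\lambda:=\Tr M\), so the
Radon--Nikodym theorem gives \(M(dx)=E_x\,\lambda(dx)\). Testing on a countable
dense set of vectors shows that \(E_x\ge0\) outside a null set, on which we set
\(E_x=0\). The outcome has density \(g_{E_x}(\phi)\) given \(\phi\), and its
marginal law is the probability measure
\[
    p_M(dx):=p_{E_x}\,\lambda(dx).
\]

\section{Monomial Integrals for the Haar Prior}
\label{sec:tools}

\subsection{Orthogonality and the rule of succession}

Let \(\phi_1,\ldots,\phi_d\) be the coordinates of \(\phi\) in an orthonormal
basis. For \(k\in\mathbb Z_{\ge0}^d\), put \(\phi^k:=\prod_i\phi_i^{k_i}\),
\(k!:=\prod_i k_i!\), and \(|k|:=\sum_i k_i\). The unit multi-indices are
\(e_1,\ldots,e_d\). The following formula is classical
\cite[Sec.~1.4]{Rudin}, and we recall its short proof.

\begin{lemma}[Monomial integrals]
\label{lem:monomial}
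In every orthonormal basis,
\[
    \int\phi^k\,\overline{\phi^l}\,d\nu=\delta_{kl}\,m_k,
    \qquad
    m_k:=\frac{(d-1)!\,k!}{(|k|+d-1)!}.
\]
In particular,
\begin{equation}
    m_{k+e_i}=\frac{k_i+1}{n+d}\,m_k
    \qquad(|k|=n).
    \label{eq:laplace}
\end{equation}
\end{lemma}

\begin{proof}
Let \(z\) be a standard complex Gaussian vector. Its coordinates have
independent uniform phases and exponential squared moduli of mean one, so
\(\mathbb E[z^k\overline{z^l}]=\delta_{kl}\,k!\). Also \(z=\|z\|\phi\), where
\(\phi\) has law \(\nu\) and is independent of \(\|z\|\). Divide by
\(\mathbb E\|z\|^{|k|+|l|}\), which for \(k=l\) is the gamma moment
\((|k|+d-1)!/(d-1)!\).
\end{proof}

\subsection{The highest-weight procedure}

Let \(D_n:=\binom{n+d-1}{n}\), so that \(D_nm_k=k!/n!\) for \(|k|=n\). The
highest-weight POVM and its predictive rule are
\begin{equation}
    \Pi_n(d\psi):=D_n\,\rho_\psi^{\otimes n}\,\nu(d\psi),
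    \qquad
    \mu(\psi):=\frac{I+n\rho_\psi}{n+d}.
    \label{eq:procedure}
\end{equation}
To check the normalization, use the orthonormal occupation-number basis of
\(\operatorname{Sym}^n(\mathcal H)\), in which
\begin{equation}
    \ket\psi^{\otimes n}=\sum_{|k|=n}\sqrt{n!/k!}\;\psi^k\ket k .
    \label{eq:occupation}
\end{equation}
By Lemma~\ref{lem:monomial}, \(\Pi_n\) has total mass \(\sum_k\ket k\bra k\).
The complementary projector is assigned to an extra outcome, which never
occurs.

The posterior density of \(\phi\) given \(\psi\) is
\(D_n|\langle\psi|\phi\rangle|^{2n}\). In a basis whose first vector is
\(\psi\), Lemma~\ref{lem:monomial} gives
\begin{equation}
    D_n\int\phi_i\overline{\phi_j}\,|\phi_1|^{2n}\,d\nu=\delta_{ij}\,q_i .
    \label{eq:coherent}
\end{equation}
Hence \(\mu(\psi)\) is the posterior predictive state for \(\Pi_n\), that is,
the posterior mean of \(\rho_\phi\).

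\section{Optimization over All Measurements and Decision Rules}
\label{sec:global}

\subsection{A bound for an arbitrary effect}

\begin{lemma}[Pointwise cost bound]
\label{lem:effect}
Let \(A\) be a Hermitian operator on \(\mathcal H\) with eigenvalues
\(a_1\le\cdots\le a_d\). For every \(E\ge0\) on \(\mathcal H^{\otimes n}\),
\[
    \int\bra\phi A\ket\phi\,g_E(\phi)\,d\nu\ \ge\ p_E\sum_i q_ia_i .
\]
\end{lemma}

\begin{proof}
Both sides are linear in \(E\), so we may take \(E=\ket v\bra v\). In an
eigenbasis of \(A\), we have \(\bra\phi A\ket\phi=\sum_i a_i|\phi_i|^2\) and
\(g_E=|f|^2\), where
\[
    f(\phi):=\langle v|\phi^{\otimes n}\rangle=\sum_{|k|=n}c_k\phi^k .
\]
Lemma~\ref{lem:monomial} gives \(p_E=\sum_k|c_k|^2m_k\) and
\begin{align*}
    \sum_i a_i\int|\phi_if|^2\,d\nu
    &=\sum_i a_i\sum_k|c_k|^2m_{k+e_i}\\
    &=\sum_k|c_k|^2m_k\sum_i\frac{k_i+1}{n+d}\,a_i .
\end{align*}
Since \(\sum_i k_ia_i\ge na_1\), each inner sum in the last line is at least
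\(\sum_i q_ia_i\).
\end{proof}

\subsection{Bayes and minimax optimality}

\begin{theorem}[Optimality of the highest-weight procedure \cite{HDW}]
\label{thm:main}
Every procedure satisfies
\[
    R(M,\sigma)\ \ge\ H(q)=\log(n+d)-\frac{n+1}{n+d}\log(n+1),
\]
and \(R_\phi(\Pi_n,\mu)=H(q)\) for every \(\phi\). Thus \((\Pi_n,\mu)\)
minimizes the Bayes risk over all collective POVMs and all decision rules.
\end{theorem}

\begin{proof}
We claim that at every outcome \(x\),
\begin{equation}
    \int D(\rho_\phi\Vert\sigma(x))\,g_{E_x}(\phi)\,d\nu
    \ \ge\ p_{E_x}H(q).
    \label{eq:pointwise}
\end{equation}
If \(p_{E_x}=0\), both sides vanish, so suppose \(p_{E_x}>0\). If \(\sigma(x)\)
is singular, the loss is infinite for almost every \(\phi\), and so is the left
side. Otherwise let \(s_1\ge\cdots\ge s_d>0\) be the eigenvalues of
\(\sigma(x)\). By Lemma~\ref{lem:effect} with \(A=-\log\sigma(x)\), the left
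side is at least \(p_{E_x}\sum_i q_i\log(1/s_i)\). From \(\log t\le t-1\) we
get Gibbs' inequality,
\begin{equation}
\begin{split}
    H(q)-\sum_i q_i\log\frac1{s_i}
    &=\sum_i q_i\log\frac{s_i}{q_i}\\
    &\le\sum_i(s_i-q_i)=0.
\end{split}
\label{eq:gibbs}
\end{equation}
This proves \eqref{eq:pointwise}. Integrating against \(\lambda\) and applying
Tonelli's theorem gives \(R(M,\sigma)\ge H(q)\).

For the procedure \eqref{eq:procedure}, the loss is
\[
    D(\rho_\phi\Vert\mu(\psi))
    =\log(n+d)-|\langle\psi|\phi\rangle|^2\log(n+1).
\]
Given \(\phi\), the outcome \(\psi\) has density
\(D_n|\langle\psi|\phi\rangle|^{2n}\). By \eqref{eq:coherent} with \(i=j=1\)
and the two vectors interchanged, \(|\langle\psi|\phi\rangle|^2\) has mean
\(q_1=(n+1)/(n+d)\). Hence \(R_\phi(\Pi_n,\mu)=H(q)\).
\end{proof}

The main theorem is now proved. The rest of this section recovers the
accompanying optimality results of \cite{HDW}.

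\begin{corollary}[Minimax value]
The procedure \((\Pi_n,\mu)\) is minimax, with worst-case risk \(H(q)\).
\end{corollary}

\begin{proof}
Every procedure has \(\sup_\phi R_\phi\ge R\ge H(q)\), and \((\Pi_n,\mu)\) has
constant risk \(H(q)\).
\end{proof}

\begin{corollary}[Equality conditions]
A procedure is Bayes optimal if and only if, for \(p_M\)-almost every \(x\),
there is a unit vector \(\psi\) such that \(\sigma(x)=\mu(\psi)\) and the
compression of \(E_x\) to \(\operatorname{Sym}^n(\mathcal H)\) is a positive
multiple of \(\rho_\psi^{\otimes n}\).
\end{corollary}

\begin{proof}
Optimality means equality in \eqref{eq:pointwise} for almost every \(x\) with
\(p_{E_x}>0\). This holds exactly when \(\sigma(x)\) is invertible and both
\eqref{eq:gibbs} and Lemma~\ref{lem:effect} are tight. Equality in
\eqref{eq:gibbs} says that \(s=q\), that is, \(\sigma(x)=\mu(\psi)\) for its top
eigenvector \(\psi\). Then \(a_1<a_2\), so \(\sum_i k_ia_i=na_1\) only for
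\(k=ne_1\). The lemma is therefore tight exactly when each vector \(v\) in a
rank-one decomposition of \(E_x\) has \(c_k=0\) for all \(k\ne ne_1\). By
\eqref{eq:occupation}, this says that the symmetric component of each \(v\) is
a multiple of \(\psi^{\otimes n}\).
\end{proof}

\subsection{Posterior overlap and mean purity}

For \(p_{E_x}>0\), let
\(\mu_M(x):=p_{E_x}^{-1}\int\rho_\phi\,g_{E_x}(\phi)\,d\nu\) be the posterior
mean. Conditioning on \(x\) shows that its mean overlap with the true state is
\[
    \mathcal P(M):=\mathbb E\Tr[\rho_\phi\,\mu_M(x)]
    =\int\Tr[\mu_M(x)^2]\,p_M(dx).
\]

\begin{proposition}[Largest posterior overlap]
Every POVM satisfies
\[
    \mathcal P(M)\le\|q\|_2^2=\frac{(n+1)^2+d-1}{(n+d)^2},
\]
with equality for \(\Pi_n\).
\end{proposition}

\begin{proof}
Let \(s\) list the eigenvalues of \(\mu_M(x)\) in decreasing order.
Lemma~\ref{lem:effect} with \(A=-\mu_M(x)\) and the Cauchy--Schwarz inequality
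give
\[
    \|s\|_2^2\le\sum_i q_is_i\le\|q\|_2\,\|s\|_2 .
\]
So \(\Tr[\mu_M(x)^2]\le\|q\|_2^2\). For \(\Pi_n\), the posterior mean has
spectrum \(q\) by \eqref{eq:coherent}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:comparison} compares the two proofs of Theorem~\ref{thm:main}.
It lists only the steps of \cite{HDW} on which that theorem depends, and so
omits the covariance and coarse-graining results of that paper. The passage to
a density \(E_x\) is common to both proofs.

\begin{table}[t]
\centering
\caption{Tools used for the lower bound.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.52\columnwidth}p{0.36\columnwidth}}
\toprule
Proof in \cite{HDW} & Present proof\\
\midrule
Optimality of the posterior mean, via positivity of quantum relative entropy
    & \(\log t\le t-1\)\\
Haar tensor identity on \(n\) and \(n+1\) copies
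    & Integral of a monomial\\
Coset decomposition of the symmetric projector and partial traces of swaps
    & The ratio of factorials \eqref{eq:laplace}\\
Majorization and Schur concavity
    & \(\sum_i k_ia_i\ge na_1\)\\
\bottomrule
\end{tabular}
\end{table}

The saving comes from the order of the two optimizations. Optimizing the
announced state first produces an entropy, which is a nonlinear function of the
effect and calls for control of the spectrum of the posterior mean. With the
announced state held fixed, the loss is linear in the effect and is diagonal in
a known basis. Only the nonnegative weights \(|c_k|^2m_k\) survive, and their
values never have to be found.

The proof also explains the optimal value. The vector \(q\) is Laplace's
prediction after \(n\) throws that all show the same face, the most favorable
record that a classical observer can obtain. No quantum outcome has a smaller
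conditional loss than this record, and every outcome of the highest-weight
measurement matches it.

The argument does rely on there being a single future copy. For a general
announced state on several copies, no basis of \(\mathcal H\) need make the
loss independent of the phases of \(\phi\). The majorization theorem of
\cite{LiebSolovej} is the natural tool in that setting, and we do not reprove
it here.

\begin{thebibliography}{99}

\bibitem{Aitchison}
J. Aitchison.
\newblock Goodness of prediction fit.
\newblock \emph{Biometrika}, 62(3):547--554, 1975.

\bibitem{TanakaKomaki}
F. Tanaka and F. Komaki.
\newblock Bayesian predictive density operators for exchangeable
quantum-statistical models.
\newblock \emph{Physical Review A}, 71:052323, 2005.

\bibitem{HDW}
M. Hayashi, A. Dasgupta, and N. A. Warsi.
\newblock Haar-Bayesian pure-state prediction under relative-entropy loss:
Arbitrary-effect reduction and global optimality.
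\newblock arXiv:2609.10072, 2026.

\bibitem{LiebSolovej}
E. H. Lieb and J. P. Solovej.
\newblock Proof of the Wehrl-type entropy conjecture for symmetric \(SU(N)\)
coherent states.
\newblock \emph{Communications in Mathematical Physics}, 348:567--578, 2016.
\newblock arXiv:1506.07633.

\bibitem{Holevo}
A. S. Holevo.
\newblock Statistical decision theory for quantum systems.
\newblock \emph{Journal of Multivariate Analysis}, 3(4):337--394, 1973.

\bibitem{YKL}
H. P. Yuen, R. S. Kennedy, and M. Lax.
\newblock Optimum testing of multiple hypotheses in quantum detection theory.
\newblock \emph{IEEE Transactions on Information Theory}, 21(2):125--134, 1975.

\bibitem{Hayashi}
M. Hayashi.
\newblock Asymptotic estimation theory for a finite-dimensional pure state
model.
\newblock \emph{Journal of Physics A}, 31(20):4633, 1998.
\newblock arXiv:quant-ph/9704041.

\bibitem{HHH}
A. Hayashi, T. Hashimoto, and M. Horibe.
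\newblock Reexamination of optimal quantum state estimation of pure states.
\newblock \emph{Physical Review A}, 72:032325, 2005.
\newblock arXiv:quant-ph/0410207.

\bibitem{HoribeHH}
M. Horibe, A. Hayashi, and T. Hashimoto.
\newblock Optimal estimation of an observable's expectation value for pure
states for general measure of deviation.
\newblock arXiv:quant-ph/0610014, 2006.

\bibitem{Shchesnovich}
V. S. Shchesnovich.
\newblock Explicit form of the Bayesian posterior estimate of a quantum state
under the uninformative prior.
\newblock arXiv:1403.5158, 2014.

\bibitem{Rudin}
W. Rudin.
\newblock \emph{Function Theory in the Unit Ball of \(\mathbb C^n\)}.
\newblock Springer, 1980.

\end{thebibliography}
\end{document}
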